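# Noisy threshold networks with poly(log log N) redundancy, and when voting is optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Fiete, Schwab and Tran proposed to protect a neural decoder from noise by replacing each of its $N$ neurons with a voting cluster of order $\log N$ neurons. For gates of bounded fan-in, logarithmic redundancy is known to be necessary. We ask whether it is also necessary for linear threshold neurons. We show that every Boolean circuit with $N$ gates can be computed, with polynomially small error, by $O(N(\log\log N)^9)$ neurons that each fail with a fixed probability below $1/2$. The inputs need no encoding. Wide threshold networks whose neurons have total integer weight at most $W\le N$ need redundancy only $\log W\,(\log\log N)^{O(1)}$. For larger weights the conclusion reverses. We exhibit a layer of $N$ neurons with polylogarithmic fan-in for which voting clusters are asymptotically optimal among all networks, including the leading constant.

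## 1. Introduction

A brain has to compute with the same unreliable neurons that carry its memories. Fiete, Schwab and Tran [1] therefore argued that the cost of a neural code should include the neurons that decode it, and the neurons that protect the decoder. Their voter model holds one bit in $O(\log N)$ neurons. They used it to build a Hopfield network with rate of order $1/\log N$, and to protect a grid cell decoder by substituting a cluster for each neuron.

For storage, the logarithm has since been removed: expander Hopfield networks have a positive information rate [2]. The second use raises a separate question. *Does reliable computation really take $\log N$ noisy neurons for each noiseless one?*

For gates of bounded fan-in the answer is classical. Redundancy $O(\log N)$ suffices [3, 4, 5], and parity requires it [5, 6, 7]. The lower bound shows that each input must be read many times. It gives no such bound on the number of neurons, since one neuron can read many inputs.

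Earlier work on noisy threshold gates has focused on depth [8, 9] and on the decay of information across layers [10]. Zlokapa et al. [11] used the grid code to obtain polylogarithmic redundancy under analog noise and synaptic failure. The construction closest to ours is Spielman's [12]. It computes on polynomial codewords with polylogarithmic redundancy and very small error, given encoded inputs. We know of no published bound below $\log N$ for simulating general circuits by noisy threshold neurons.

In this work we reduce the redundancy to a power of $\log\log N$, for circuits of any depth and wiring. We use clusters that are too small to be reliable, and correct their failures within blocks, as Gallager did for noisy broadcast [13]. The difficulty is that a later gate may need a single bit from any earlier block. We keep every bit available as a precise weighted sum of noisy neurons, so that it can be read without decoding its block.

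We then show that this saving has a limit. For $N$ neurons that compare moderately long integers, no wiring and no choice of real weights asymptotically improves on separate voting clusters.

## 2. Background

A *noisy network* has inputs $x\in\{0,1\}^n$ and neurons $y_1,\dots,y_S$, updated once each in this order:
$$y_t=\mathbf 1[h_t(x,y_1,\dots,y_{t-1})>0]\oplus\xi_t. \tag{1}$$
The $h_t$ are affine functions with real coefficients. The $\xi_t$ are independent and equal $1$ with a fixed probability $\epsilon\in(0,1/2)$. A recurrent network is covered by unrolling it, in which case $S$ counts updates. In the voter theorem of [1], noise strikes once and the vote is exact. Here every update is noisy.

*Forms and signals.* A *form* is an affine function of the inputs and of the neurons placed so far. Taking linear combinations of forms costs no neurons. A form is a *$\delta$-signal* for a bit if its value is within $\delta$ of that bit. Constants, inputs and individual neurons are $0$-signals for their own states.

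*Error and redundancy.* A network computes $f=(f_1,\dots,f_q)$ with error $\eta$ if there are forms $g_1,\dots,g_q$ in the neurons alone such that, for every $x$,
$$\mathbb P\big(\mathbf 1[g_j>1/2]=f_j(x)\text{ for all }j\big)\ge1-\eta.$$
This generalizes reading the majority of a cluster. Redundancy is the ratio of $S$ to the size of the noiseless circuit. Boolean circuits consist of two-input NAND gates, and their outputs are gates.

*Clusters.* A *cluster* on a form $h$ consists of $m$ neurons that all threshold $h$. If $\bar y$ is their mean state, write
$$\langle h\rangle=\frac{\bar y-\epsilon}{1-2\epsilon}.$$
The cluster is *good* if its fraction of flipped neurons is within $(1-2\epsilon)/8$ of $\epsilon$, and *bad* otherwise. In a good cluster the majority is correct, and $\langle h\rangle$ is a $1/8$-signal for $\mathbf 1[h>0]$. In every cluster,
$$|2\langle h\rangle-1|\le 1/(1-2\epsilon). \tag{2}$$
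Clusters are bad independently, with probability at most $2e^{-m(1-2\epsilon)^2/32}$ by Hoeffding's inequality. A good cluster $\langle 3/2-a-a'\rangle$ computes the NAND of two $1/8$-signals. Thus a circuit can be run with one cluster per gate, provided none is bad.

## 3. Networks with redundancy poly(log log N)

Fix $A>0$ and let $N$ be large. Constants may depend on $\epsilon$ and $A$.

**Theorem 3.1.** *Every Boolean circuit with $N$ gates is computed with error $N^{-A}$ by a noisy network of $O(N(\log\log N)^9)$ neurons.*

**Theorem 3.2.** *Consider a noiseless threshold network with $N$ neurons and depth $\Delta$. Suppose that each neuron has integer weights whose absolute values sum to at most $W$, where $2\le W\le N$. Then it is computed with error $N^{-A}$ by a noisy network of*
$$\big(N+\Delta(\log N)^{O(1)}\big)\,\log W\,(\log\log N)^{O(1)}$$
*neurons.*

The proof of Theorem 3.1 allows the circuit's inputs to be any $0$-signals. In a discrete grid module with one active cell, each binary digit of the phase is a sum of cell states, hence a $0$-signal. So any $G$-gate circuit for the Chinese remainder decoder [14] used in [1] runs on $O(G(\log\log G)^9)$ noisy neurons, all with linear activation.

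We first fix the parameters. Put
$$L=\lceil(A+2)\log_2N\rceil,\qquad \ell=\log_2L,\qquad \kappa=\frac2{1-2\epsilon},\qquad r=\lceil8(2\kappa+1)\rceil.$$
Choose a power of two $M\in[2L,4L)$ and a prime $p\in[M^r,2M^r]$, and put
$$d=\lfloor(p-2)/4\rfloor,\qquad k=(d+1)^2,\qquad J=\lceil\log_2(L+1)\rceil,\qquad s=kJ^J.$$
Then $p^2/25\le k\le p^2=(\log N)^{O(1)}$ and $\log s=O(\ell\log\ell)$. Choose the cluster size $m=O(\log s)$ so that a cluster is bad with probability at most $1/(2s^2)$.

A given set of $s^2$ clusters contains more than $L$ bad ones with probability at most $\binom{s^2}{L+1}(2s^2)^{-L-1}\le2^{-L}$. Our networks have fewer than $N^2$ clusters. Hence, with probability at least $1-N^{-A}$,
$$\text{any }s^2\text{ consecutive clusters include at most }L\text{ bad ones.} \tag{3}$$
Each register, gate array and evaluator below consists of at most $s^2$ consecutive clusters. We assume (3), and the rest of this section is deterministic.

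**The tracker.** Averaging gains precision slowly. Feedback gains it geometrically, as in analog-to-digital conversion with imperfect comparators [15].

**Lemma 3.3.** *Given a form $h$, the following forms can be built from new clusters. The accuracy statements hold if these clusters are good. The bounds on $|g|$ always hold.*

1. *Tracking. For $0<\delta\le B$, $O(\log(2B/\delta))$ clusters give a form $g$ with $|g|\le\kappa B$, such that $|g-h|\le\delta$ if $|h|\le B$.*
2. *Thresholding. For $0<\delta\le1/8$, $O(\log(1/\delta))$ clusters give a $\delta$-signal $g$ for $\mathbf 1[h>0]$, with $|g|\le\kappa$.*
3. *Rounding. Let $0<\delta\le1/8$, and let $h$ be within $1/4$ of an integer $u\in[0,2^b)$. Then $O(b(b+\log(1/\delta)))$ clusters give $\delta$-signals for the binary digits of $u$, and a form within $\delta$ of $u$.*

*Proof.* For tracking, put $g_0=0$, $B_t=(3/4)^tB$ and
$$g_{t+1}=g_t+\tfrac12B_t\big(2\langle h-g_t\rangle-1\big). \tag{4}$$
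If $|h-g_t|\le B_t$ and the cluster is good, then $|h-g_{t+1}|\le B_t/2+B_t/8\le B_{t+1}$. Summing (2) gives $|g_t|\le\kappa B$ in all cases.

For thresholding, track $\beta=\mathbf 1[h>0]$ with $B=1$. The comparison $\mathbf 1[\beta>g_t]$ is the majority of $\beta$, $\mathbf 1[g_t<0]$ and $\mathbf 1[g_t<1]$. So in (4) we use the cluster on $\langle h\rangle+\langle-g_t\rangle+\langle1-g_t\rangle-3/2$.

For rounding, take $j=b-1,\dots,0$ in turn. Let $u_j$ be the result of thresholding $h-\sum_{i>j}2^iu_i-2^j+1/2$ with precision $\delta2^{-b}$. By induction this argument is within $3/8$ of a half-integer whose sign gives digit $j$. Finally, $\sum_j2^ju_j$ is within $\delta$ of $u$. ∎

Rounding is the binary search network of [1, Figure 2], with a tracker in place of each neuron. Negative integers are handled by a shift.

**The register.** One bad cluster can ruin a tracker. We therefore track $M^r$ numbers together, in several nearly unrelated bases. A related iteration with clipped frame coefficients appears in [16].

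Let $H$ be the $M\times M$ Walsh–Hadamard matrix, with entries $\pm1$. Let $H_i$ be the $r$-fold tensor product with $H$ in position $i$ and identity matrices elsewhere. Stack $H_1,\dots,H_r$ to form an $rM^r\times M^r$ matrix $\Phi$. Its rows have $M$ nonzero entries, its columns have $rM$, and $\Phi^\top\Phi=rM\cdot\mathrm{Id}$.

Thus $\Pi=\Phi\Phi^\top/(rM)$ is the orthogonal projection onto the range of $\Phi$, and its absolute row sums are at most $M$. Its diagonal entries equal $1/r$. Its other entries are at most $1/(rM)$ in absolute value, because $H_iH_j^\top$ has entries in $\{0,\pm1\}$ for $i\ne j$.

**Lemma 3.4.** *Let $z\in\mathbb R^{M^r}$ satisfy $\|\Phi z\|_\infty\le B$, and let $0<\delta\le B$. Suppose that forms $h_j$ satisfy $|h_j-(\Phi z)_j|\le\delta/(8M)$ for all but at most $L$ indices $j$. Then $O(M^r\ell\log(2B/\delta))$ clusters give a vector $\hat z$ of forms in the new neurons with $\|\hat z-z\|_\infty\le\delta$.*

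*Proof.* Put $z^0=0$ and $B_i=2^{-i}B$. While $B_i>\delta$, let $g_j$ track $h_j-(\Phi z^i)_j$ with range $2B_i$ and precision $B_i/(8M)$, and set
$$z^{i+1}=z^i+\Phi^\top g/(rM). \tag{5}$$
Each round uses $O(M^r\ell)$ clusters. We show by induction that $e^i=\Phi(z-z^i)$ satisfies $\|e^i\|_\infty\le B_i$.

Outside at most $2L$ indices, $h_j$ is accurate and its tracker has no bad cluster, so $|e^i_j-g_j|\le B_i/(4M)$. At the remaining indices, $|e^i_j-g_j|\le(2\kappa+1)B_i$. Since $e^{i+1}=\Pi(e^i-g)$,
$$\|e^{i+1}\|_\infty\le\frac{B_i}4+\Big(\frac1r+\frac{2L}{rM}\Big)(2\kappa+1)B_i\le\frac{B_i}2.$$
Finally, $z-z^i=\Phi^\top e^i/(rM)$ gives $\|z-z^i\|_\infty\le B_i$. ∎

**Corollary 3.5.** *Let $0<\delta\le1/8$. From $1/(4M)$-signals for $M^r$ bits, one obtains $\delta$-signals for all of them with $O(M^r\ell(\ell+\log(1/\delta)))$ clusters.*

*Proof.* Let $z$ be the bits and $a$ their signals. Each $(\Phi a)_j$ is within $1/4$ of the integer $(\Phi z)_j\in[-M,M]$. Round it with precision $\delta/(8M)$. At most $L$ roundings fail, so Lemma 3.4 applies with $B=M$. ∎

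**The gate array.** We next evaluate $k$ gates at once. We multiply polynomial codewords, as in [12], and correct errors by a linear version of majority-logic decoding [17].

**Lemma 3.6.** *From $p^{-4}$-signals for $k$ pairs of bits, one obtains $p^{-4}$-signals for their $k$ NANDs with $O(k\ell^2)$ clusters.*

*Proof.* Index the pairs $(\alpha_u,\beta_u)$ by $I=\{0,\dots,d\}^2\subset\mathbb F_p^2$. Let $P_1,P_2$ be the polynomials over $\mathbb F_p$, of degree at most $d$ in each variable, that interpolate $\alpha$ and $\beta$. For $u\in\mathbb F_p^2$, let $c_u\in\{0,\dots,p-1\}$ represent $P_1(u)P_2(u)$. On $I$ we have $c_u=\alpha_u\beta_u$.

The product has total degree at most $4d\le p-2$, so it sums to zero on every line $\lambda$. Thus
$$\sum_{u\in\lambda}c_u=pq_\lambda\quad\text{for an integer }q_\lambda\in[0,p).$$

*Points.* For each $u$ we use $O(\ell^2)$ clusters to build a form $a_u$, which is within $p^{-2}$ of $c_u$ if these clusters are good.

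For $u\in I$, threshold the sum of the two input signals minus $3/2$. Then $|a_u|\le\kappa$ even if some clusters are bad.

For $u\notin I$, write the interpolation formula for $P_1(u)$ with coefficients in $\{0,\dots,p-1\}$, and apply it over the reals to the input signals. The result is within $kp\cdot p^{-4}\le1/4$ of an integer in $[0,p^3)$ congruent to $P_1(u)$. Obtain its digits by rounding, and do the same for $P_2(u)$. Multiply modulo $p$ by a circuit of $O(\ell^2)$ gates, with one cluster per gate. Threshold the output digits at $1/2$ with precision $p^{-3}/2$, and let $a_u$ be their binary-weighted sum.

*Lines.* For each of the $p^2+p$ lines, put $h_\lambda=\sum_{u\in\lambda}a_u$. Round $h_\lambda/p$ with precision $p^{-2}$ to get a form $\hat q_\lambda$. Let $\sigma_\lambda$ track $h_\lambda-p\hat q_\lambda$ with range $\kappa+2$ and precision $1/p$. This takes $O(\ell^2)$ clusters per line.

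*Correction.* Fix $u\in I$ and put $e=a_u-c_u$, so that $|e|\le\kappa+1$. Call a line through $u$ *clean* if there is no bad cluster at the line or at any of its points other than $u$. The $p+1$ lines through $u$ meet only at $u$, so all but at most $L$ are clean.

On a clean line, $|h_\lambda-pq_\lambda-e|\le1/p$. Hence $h_\lambda/p$ is within $1/4$ of $q_\lambda$, the rounding succeeds, and $|\sigma_\lambda-e|\le3/p$. On every line, $|\sigma_\lambda|\le\kappa(\kappa+2)$. Therefore
$$\Big|a_u-\frac1{p+1}\sum_{\lambda\ni u}\sigma_\lambda-c_u\Big|=O(L/p)\le\frac1{4M}.$$
Subtracting the corrected forms from $1$ gives $1/(4M)$-signals for the NANDs. Apply Corollary 3.5 to groups of $M^r$ of them, padding the last group with zeros. ∎

The inputs of a gate array may come from anywhere in the network. Given a circuit with $G$ gates and depth $\Delta$, cut each layer into batches of $k$ gates, padding the last batch. The circuit is then evaluated correctly on $p^{-4}$-signals by
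$$O\big((G+\Delta k)\ell^2\big)\text{ clusters.} \tag{6}$$
We call this a *protected* evaluation.

### 3.1 Proof of Theorem 3.1

Bound (6) handles wide circuits. A deep circuit may have too few gates per layer to fill an array. However, a proposed evaluation can be checked in parallel. We therefore evaluate short pieces without protection, check them with protection, and repeat those that fail. This follows the rewinding idea of interactive coding [18], with a schedule fixed in advance.

A *program* of length $t$ is a list of instructions $v_i=\mathrm{NAND}(o_i,o_i')$, where each operand is a constant or an earlier $v_j$. It is encoded in $O(t\log t)$ bits. The *front* of a candidate $v\in\{0,1\}^t$ is the first index whose instruction it violates, or $t+1$ if there is none. All entries before the front are correct. A *step of width $t'$* does the following.

> 1. Find the front $f$. Extract instructions $f,\dots,f+t'-1$, padding with dummy instructions if necessary. Replace each operand $v_j$ with $j<f$ by its value, and renumber the others.
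> 2. Call a subroutine to evaluate this program of length $t'$.
> 3. Write its answer into $v$ from position $f$ onward, discarding the padding.

A correct call advances the front by at least $t'$, or to $t+1$. An incorrect call never moves it back.

Parts 1 and 3 have Boolean circuits of size $O(t\log^3t)$ and depth $O(\log^3t)$. To look up all operands, sort the requests together with the pairs $(j,v_j)$ by address, copy the values along equal addresses by a parallel prefix computation, and sort back. Batcher's network [19] sorts with $O(t\log^2t)$ comparators in $O(\log^2t)$ layers, and each comparator acts on $O(\log t)$ bits. What remains is to find the first violation, compare and subtract addresses, and shift by $f$. These operations fit within the same bounds.

Two correct steps of width $\lceil t/2\rceil$ evaluate a program. By recursion, there is a circuit of size $O(t\log^4t)$ that evaluates all programs of length $t$.

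We now define evaluators of levels $0,\dots,J$, where level $j$ handles programs of length $s_j=kJ^j$.

The *level-$0$ evaluator* runs the circuit just described with one cluster per gate. It then takes the majority of each output cluster by a protected circuit, whose inputs are the individual neurons of that cluster. These are $0$-signals. So the evaluator always returns $p^{-4}$-signals for some string of bits, and the string is correct unless one of its unprotected clusters is bad.

The *level-$j$ evaluator* starts from $v=0$ and performs $J+1$ steps of width $s_{j-1}$. Each step calls its own level-$(j-1)$ evaluator, and parts 1 and 3 are protected.

We claim that a level-$j$ evaluator is correct if fewer than $2^j$ of the level-$0$ evaluators inside it are wrong. This is clear for $j=0$. For $j\ge1$, induction shows that two wrong calls would require at least $2^j$ wrong level-$0$ evaluators. So at least $J$ calls are correct, and the front passes $Js_{j-1}=s_j$. This proves the claim. Since $L<2^J$, condition (3) makes the level-$J$ evaluator correct.

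It remains to count. The level-$J$ evaluator contains $(J+1)^{J-j}\le3s/s_j$ evaluators of level $j$. Hence parts 1 and 3 have $O(J^2s\log^3s)$ gates in total. There are $O(s/k)$ steps, so the depths of these parts sum to $O((s/k)\log^3s)$. The majorities add $O(sm)$ gates and total depth $O((s/k)\log m)$. The unprotected circuits use $O(s\ell^4)$ clusters. By (6), the evaluator has
$$O(s\ell^4\log^3s)\le s^2\ \text{ clusters},\qquad\text{and so}\qquad O(s\ell^4\log^4s)=O(s\ell^9)\ \text{ neurons}.$$

Finally, order the gates of the given circuit topologically and cut them into $\lceil N/s\rceil$ segments of length $s$, padding the last. Give each segment a level-$J$ evaluator. An operand from outside the segment enters its program as a constant, whose value is supplied by an input or by a signal from an earlier evaluator. All other bits of the program are fixed. Since $s=N^{o(1)}$, the total is $O(N\ell^9)$ neurons. ∎

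### 3.2 Proof of Theorem 3.2

We may take the thresholds to be half-integers of absolute value at most $W+1/2$. We proceed layer by layer, maintaining $1/(8W)$-signals for all simulated neurons.

Consider a group of $M^r$ neurons in the next layer. Applying their weights and thresholds to the available signals gives a vector $z$ of forms. Each entry is within $1/8$ of the true half-integer activation. Apply Lemma 3.4 with $h=\Phi z$, $B=M(2W+1)$ and $\delta=1/8$. The signs of the resulting $\hat z$ give the required states.

These signs are Boolean functions of the neurons in the register. By (4) and (5), $\hat z$ is a positive multiple of the integer vector
$$\Phi^\top\sum_{i<R}2^{R-i}\sum_{t<T}3^t4^{T-t}\,(n^+_{i,t}-n^-_{i,t}),$$
where $R=O(\log W+\ell)$ and $T=O(\ell)$. The vectors $n^+_{i,t}$ and $n^-_{i,t}$ list the numbers of firing and silent neurons in the clusters of round $i$ and tracking step $t$.

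Treat $n^+$ and $n^-$ separately and subtract at the end. Each coordinate of an inner sum has $O(\ell)$ bits and costs $\ell^{O(1)}$ gates. For the outer sum, group the indices $i$ by their residue modulo this bit length. The terms in one class occupy disjoint binary positions, so $O(\ell)$ additions of $O(R)$-bit numbers suffice. Fast Walsh–Hadamard transforms apply $\Phi^\top$ with $O(\ell)$ further additions or subtractions per coordinate. The signs thus have a circuit of $M^rR\,\ell^{O(1)}$ gates, whose inputs are $0$-signals.

Run this circuit for $k$ groups side by side, so that each gate fills one array of Lemma 3.6. Then apply Corollary 3.5 with $\delta=1/(8W)$. The cost is $\ell^{O(1)}\log W$ neurons per simulated neuron. Padding adds at most $kM^r=(\log N)^{O(1)}$ simulated neurons to each layer. ∎

## 4. A layer for which voting is optimal

The *comparison layer* receives $2N$ integers $z_1,a_1,\dots,z_N,a_N$, each written in $b$ bits. Its outputs are $\mathbf 1[z_i\ge a_i]$. Without noise it consists of $N$ neurons, each with fan-in $2b$ and total weight below $2^{b+1}$. Put
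$$D=-\ln\big(2\sqrt{\epsilon(1-\epsilon)}\big).$$

**Theorem 4.1.** *Suppose that $b/(\log N)^2\to\infty$. Allow the outputs of a noisy network to be read by arbitrary functions of its neurons.*

1. *For fixed $A>0$, the least number of neurons with which each comparison is recovered with error at most $N^{-A}$, on every input, is*
$$(1+o(1))\,\frac{A}{D}\,N\ln N.$$
2. *Recovering all comparisons together with probability at least $1/2$, on every input, requires $\Omega(N\log N)$ neurons.*

By the Chernoff bound, the majority of $m$ noisy copies of a neuron fails with probability at most $e^{-Dm}$. Separate voting clusters therefore attain the bound in part 1. In contrast, when $b\le(\log N)^{1-c}$ for a fixed $c>0$, Theorem 3.2 computes the layer with $o(N\log N)$ neurons.

### 4.1 Proof of the lower bounds

We may assume $S=O(N\log N)$. Separating the terms that involve $z$, write the noiseless value of neuron $t$ as
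$$\mathbf 1[\varphi_t(z)>\psi_t(a,y_1,\dots,y_{t-1})].$$
We construct a coarse summary of $z$ that says little about one difficult comparison, yet predicts all but about $S/N$ of the neurons. Entropies are in nats.

*The input distribution.* Let $n\ge N/2$ of the pairs be *free*, and fix the others arbitrarily. In the free pairs, let the $z_i$ be independent and uniform. Independently choose a free index $i$ and a position $j\in\{1,\dots,b\}$, both uniformly. Let $a_i$ consist of the leading $j-1$ bits of $z_i$, then a $1$, then zeros. We call this pair *critical*. In the other free pairs, set the second integer to zero.

Comparison $i$ equals the $j$-th bit of $z_i$, which we denote by $\beta$. The vector $a$ is determined by
$$\Theta=(i,\ j,\ \text{the leading }j-1\text{ bits of }z_i).$$
This is the usual hard distribution for comparison in one-way communication [20].

*The summary.* Fix an integer $K\ge2$ and put $Q=(2S)^K$. Define $G_1,\dots,G_S$ recursively. Let $F_t$ be the conditional distribution function of $\varphi_t(z)$ given $G_1,\dots,G_{t-1}$. Using fresh randomness, draw $U_t$ uniformly between the left limit and the value of $F_t$ at $\varphi_t(z)$, and put $G_t=\lceil QU_t\rceil$.

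Given the earlier $G$'s, the variable $U_t$ is uniform on $[0,1]$. Hence $G$ is uniform on $\{1,\dots,Q\}^S$. The pair $(z,G)$ is independent of $(i,j)$. Since the free $z_l$ are independent,
$$\bar I:=\frac1n\sum_{l\text{ free}}I(z_l;G)\le\frac{I(z;G)}n\le\frac{S\ln Q}n.$$
It follows that $I(\Theta;G)\le\bar I$. The chain rule over the $b$ positions gives
$$I(\beta;G\mid\Theta)=\bar I/b=O\big((\log N)^2/b\big)=o(1).$$
As $\beta$ is uniform given $\Theta$, this implies
$$\pi:=\mathbb P(\beta=1\mid G,\Theta)\in[1/4,3/4]\quad\text{with probability }1-o(1), \tag{7}$$
uniformly in the fixed pairs.

*Exposed neurons.* Almost surely, the noiseless value of neuron $t$ is $\mathbf 1[U_t>F_t(\psi_t)]$. Call the neuron *exposed* if $G_t=\lceil QF_t(\psi_t)\rceil$. Otherwise its noiseless value is $\mathbf 1[G_t>\lceil QF_t(\psi_t)\rceil]$. Both exposure and this value are determined by $G_1,\dots,G_t$, by $\Theta$, and by the earlier neurons.

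Let unexposed neurons use a noise sequence $\xi$, and exposed neurons an independent sequence $\xi'$. This does not change the law of the network. Put $\Gamma=(G,\Theta,\xi)$. Given $\Gamma$, a run is determined by the states of its exposed neurons. Let $R=R(\Gamma)$ be the largest number of exposed neurons over all ways of choosing these states.

Fix $\Theta$ and $\xi$, and suppose $R=\rho$. Then $G$ can be reconstructed in order from three items: the $\rho$ exposed positions of a maximizing run, their states, and the other $S-\rho$ coordinates of $G$. Indeed, at an exposed position $G_t=\lceil QF_t(\psi_t)\rceil$ is determined by the past. So there are at most $(2S)^\rho Q^{S-\rho}$ such values of $G$. Therefore
$$S\ln Q-\bar I\le H(G\mid\Theta,\xi)\le\ln(S+1)+S\ln Q-\mathbb ER\,\ln\frac Q{2S},$$
which gives
$$\mathbb ER\le\frac{KS/n+1}{K-1}. \tag{8}$$

Given $\Gamma$, the network is now an adaptive sequence of at most $R$ binary questions about $z$. Each answer is flipped independently with probability $\epsilon$.

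*Proof of part 1.* Take $n=N$ and condition on $\Gamma$. Define the overlap of two laws $P,P'$ as $\sum_y\min(P(y),P'(y))$.

For two fixed values of $z$ consistent with $\Gamma$, each question has either equal or opposite answers. The run can thus be simulated from $R$ noisy copies of a bit indicating which value holds. Let $R'$ be the even number in $\{R,R+1\}$. Processing cannot decrease overlap. Counting only the strings with equally many zeros and ones, the two laws of the run have overlap at least
$$\binom{R'}{R'/2}(\epsilon(1-\epsilon))^{R'/2}\ge\frac{e^{-D(R+1)}}{R+2}.$$
By concavity of the minimum, the same bound holds for the two mixtures given by $\beta=0$ and $\beta=1$. Every guess of $\beta$ therefore has conditional error at least
$$\min(\pi,1-\pi)\,\frac{e^{-D(R+1)}}{R+2}. \tag{9}$$

Put $T=(A/D)\ln N$, and suppose $S\le(1-3\gamma)NT$ for a fixed $\gamma\in(0,1/3)$. For a large constant $K$ and large $N$, (8) gives $\mathbb ER\le(1-2\gamma)T$. By Markov's inequality, $R\le(1-\gamma)T$ with probability at least $\gamma$. By (7) and (9), the critical comparison is then wrong with probability $\Omega(N^{-A(1-\gamma)}/\log N)$. This exceeds $N^{-A}$, a contradiction.

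*Proof of part 2.* We isolate the first error, as in [21]. Choose distinct indices $i_1,\dots,i_h$ uniformly at random, where $h=\lfloor N/2\rfloor$, and make these pairs independently critical. In the other pairs, take $z_l$ uniform and $a_l=0$.

For some $t$, the probability that the first wrong comparison in this list is $i_t$ is at most $1/h$. Let $E$ be the event that comparisons $i_1,\dots,i_{t-1}$ are read correctly. By assumption, $\mathbb P(E)\ge1/2$.

Condition on the indices and inputs of all critical pairs other than $i_t$. This is the distribution above, with $n=N-h+1$, and $E$ is now determined by the states $y$ of the neurons. Take $K=2$, so that $\mathbb ER\le4S/N+1$. Averaging over the conditioning, with probability at least $1/4-o(1)$ we have simultaneously
$$E,\qquad R\le16S/N+4,\qquad\pi\in[1/4,3/4].$$
Given $\Gamma$, the probabilities of any $y$ under two possible values of $z$ differ by a factor of at most $((1-\epsilon)/\epsilon)^R$. On the event just displayed, both values of $\beta$ therefore have probability at least $\frac14(\epsilon/(1-\epsilon))^R$ given $\Gamma$ and $y$. Hence
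$$\frac1h\ge\Big(\frac1{16}-o(1)\Big)\Big(\frac\epsilon{1-\epsilon}\Big)^{16S/N+4},$$
and $S=\Omega(N\log N)$. ∎

## 5. Discussion

Following [1], we have counted neurons. Our construction does not save synapses, and it increases computation time. It also uses exact synaptic weights, and the fact that all readers of a neuron see the same noisy state. This is what lets later neurons measure and cancel earlier errors. The blocks are large, so the result is asymptotic, and we have not optimized the exponent $9$.

The lower bound uses no property of $\varphi_t$ and $\psi_t$ except that they separate $z$ from the other variables. It therefore holds even if each neuron's threshold is chosen by a noiseless computer that sees $a$ and the whole history. It does not cover the quadratic neurons of [1], which can multiply bits of $z$ by other variables.

Two gaps remain. We do not know whether Boolean circuits can be simulated with constant redundancy. For comparisons, we have shown that voting is wasteful when $b\le(\log N)^{1-c}$ and optimal when $b\gg(\log N)^2$. We conjecture that the transition occurs at $b=(\log N)^{1+o(1)}$.

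## 6. Summary

Noisy linear threshold neurons can run any Boolean circuit with redundancy $O((\log\log N)^9)$, at any fixed noise level below $1/2$. Wide threshold networks of weight $W\le N$ can be run with redundancy $\log W\,(\log\log N)^{O(1)}$. For a layer of sufficiently long comparisons, voting clusters of logarithmic size are optimal up to a factor $1+o(1)$.
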